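# Top-$k$ Pareto Bandits: A Short Proof of the Hypervolume Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gutowski, Chhel, Letard and Lamprier (2026) study a bandit problem in which an agent repeatedly plays $k$ out of $n$ arms with $d$-dimensional rewards and is scored by dominated hypervolume. Their main theorem bounds the $(1-1/e)$-regret of the algorithm *THV-UCB* by the smaller of $\tilde O(\sqrt{nkT})$ and $\tilde O(nk^{2.5}/\Delta_{\min})$, for fixed $d$. We derive both bounds from one elementary inequality, evaluated at two thresholds. The proof never compares the algorithm's choices with those of a greedy benchmark. It needs no assumption on the pruning step, and it gives the stronger bounds $\tilde O(\sqrt{nT})$ and $\tilde O(n/\Delta_{\min})$ for the same algorithm.

## 1 Introduction

When objectives conflict, a decision maker often wants a few options that together represent the available trade-offs. Top-$k$ Pareto bandits (Gutowski et al. 2026) model the online version of this task. The algorithm proposed for them, THV-UCB, fills its slate greedily using upper confidence bounds on the mean reward vectors.

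Most of the original analysis is devoted to the gap-dependent guarantee. It bounds the perturbation of marginal gains and sorts the rounds by the first stage at which the algorithm leaves the true greedy sequence. It then counts each class through witness arms and applies Cauchy–Schwarz within each class.

These steps can be dropped. In $k$ steps, greedy selection exceeds the fraction $1-1/e$ of the optimal value $V^\star$ by at least $V^\star/(9k)$. Moreover $V^\star\ge k\Delta_{\min}$, since each of the $k$ true greedy gains is at least $\Delta_{\min}$. A round therefore has positive regret only if estimation costs more than $\Delta_{\min}/9$, whichever arms are chosen.

The contributions of this note are the following:

1. We give a short proof of the main theorem of Gutowski et al. (2026, Theorem 3) and of its two components. The only external result used is the Azuma–Hoeffding inequality.
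2. We remove the factors $\sqrt k$ and $k^{2.5}$ from the bounds.
3. We remove the hypothesis that pruning spares the greedy benchmark.

Section 2 discusses earlier work. Sections 3 and 4 recall the model and the algorithm, and Section 5 states the results. Appendix A contains the complete proofs.

## 2 Related Work

**Combinatorial semi-bandits.** Chen, Wang and Yuan (2013) and Chen et al. (2016) analyze optimism with an approximation oracle for rewards that are smooth in the sup norm. Our counting step is a version of their device of charging each round to one under-sampled arm; see also Gai, Krishnamachari and Jain (2012). Wang and Chen (2017) treat $\ell_1$ smoothness. The gap in these approximation-regret bounds is the smallest positive regret of an action, which differs from the stage-wise gap $\Delta_{\min}$ considered here.

**Greedy selection and approximation slack.** The ratio $1-(1-1/k)^k$ and the recursion that proves it are classical (Nemhauser, Wolsey and Fisher 1978). Nikolaou and Terzi (2026) use its excess over $1-1/e$ to pay for exploration. The closest precedent for our gap-dependent step is Quinn and Aggarwal (2026, Corollary 4.6 and Theorem 5.4). For adversarial rewards with full-bandit feedback, they turn such slack into regret bounds independent of the horizon. What we add is that the slack is at least a constant times $\Delta_{\min}$, so it can replace the stage-wise analysis.

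**Dominated hypervolume.** Zuluaga et al. (2013) control hypervolume error by the largest confidence width in active learning. Shi (2026, Appendix A) uses a sup-norm Lipschitz bound for hypervolume in bandits with probing. We prove an estimate of this kind, in place of the arm-by-arm estimate of Gutowski et al. (2026). Theirs is the only earlier analysis of THV-UCB that we know of.

## 3 Problem Setting

**Arms and feedback.** In each round $t\in[T]$, the agent chooses $S_t\subseteq[n]$ with $|S_t|=k$ and then sees $\mathbf X_{i,t}\in[0,1]^d$ for all $i\in S_t$. Reward vectors are independent over arms and rounds, and arm $i$ has mean $\boldsymbol\mu_i$. Coordinates are $\eta$-sub-Gaussian, meaning that $\mathbb E\,e^{\theta(X_{i,t,j}-\mu_{i,j})}\le e^{\eta\theta^2/2}$ for all real $\theta$.

**Hypervolume.** Let $\preceq$ be the coordinate-wise order, $[\mathbf a,\mathbf b]=\{\mathbf x:\mathbf a\preceq\mathbf x\preceq\mathbf b\}$, and $\lambda$ the Lebesgue measure on $\mathbb R^d$. Given a reference point $\mathbf r$ with $\mathbf r\preceq\boldsymbol\mu_i$ for all $i$, put
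$$
D(S)=\bigcup_{i\in S}[\mathbf r,\boldsymbol\mu_i],\qquad \mathrm{HV}(S)=\lambda(D(S)).
$$
Let $S^\star$ maximize $\mathrm{HV}$ among sets of size $k$, and let $V^\star=\mathrm{HV}(S^\star)$.

**Regret.** With $\alpha=1-1/e$ and $x_+=\max\{x,0\}$, define
$$
\bar r_t=\alpha V^\star-\mathrm{HV}(S_t),\qquad \bar R_T=\sum_{t=1}^T\bar r_t,\qquad \bar R_T^+=\sum_{t=1}^T(\bar r_t)_+ .
$$
The original theorem concerns $\bar R_T$. We bound the larger quantity $\bar R_T^+$, in which good rounds cannot offset bad ones. We assume $k<n$ and $V^\star>0$, since otherwise $\bar R_T^+=0$. In particular, $r_j<1$ for all $j$.

**Additional notation.** Set
$$
M=\prod_{j=1}^d(1-r_j),\qquad C_d=\sum_{j=1}^d\frac{M}{1-r_j},\qquad \alpha_k=1-\Bigl(1-\frac1k\Bigr)^k .
$$
Thus $V^\star\le M$, and $C_d$ is the sup-norm Lipschitz constant of the volume of a single box $[\mathbf r,\mathbf x]$ for $\mathbf x\in[\mathbf r,\mathbf 1]$. In the standard case $\mathbf r=\mathbf 0$, we have $M=1$ and $C_d=d$.

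## 4 Top-$k$ HyperVolume UCB (THV-UCB)

We analyze Algorithm 1 of Gutowski et al. (2026) unchanged. Its parameters include $\delta\in(0,1)$ and an integer $m_0\ge1$, by default $2$. Write $N_i(t)$ and $\widehat{\boldsymbol\mu}_i(t)$ for the pull count and empirical mean of arm $i$ at the end of round $t$. Ties are broken arbitrarily.

**Initialization.** As long as some arm has fewer than $m_0$ pulls, the $k$ least-pulled arms are played.

**Greedy subset construction.** Every later round $t$ has three steps.

1. For each arm, compute
$$
\beta_i(t)=\sqrt{\frac{2\eta\log(ndt^2/\delta)}{N_i(t-1)}},\qquad 
\mathbf u_i=\widehat{\boldsymbol\mu}_i(t-1)+\beta_i(t)\mathbf 1,\qquad 
\mathbf L_i=\widehat{\boldsymbol\mu}_i(t-1)-\beta_i(t)\mathbf 1 .
$$
Clipping $\mathbf u_i$ to $[0,1]^d$ is optional, and our proof covers both variants.
2. Prune every arm $i$ with $\mathbf u_i\preceq\mathbf L_{i'}$ for some $i'\ne i$. Let $A_t$ be the set of remaining arms, or $[n]$ if fewer than $k$ remain.
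3. Build $S_t$ by picking $k$ distinct arms of $A_t$ in turn. Each pick maximizes the volume that its box $B_i=[\mathbf r,\mathbf u_i]$ adds to the union of the boxes already picked.

## 5 Regret Analysis

**Benchmark and separation quantity.** Let $\Delta(i\mid S)=\mathrm{HV}(S\cup\{i\})-\mathrm{HV}(S)$. Let $i_1^\star,\dots,i_k^\star$ be a greedy sequence for these true gains, with prefixes $G^\star_\ell=\{i_1^\star,\dots,i_\ell^\star\}$. The gap of Gutowski et al. is
$$
\Delta_{\min}=\min_{\ell\in[k]}\ \min_{i\ne i_\ell^\star}\ \bigl[\Delta(i_\ell^\star\mid G^\star_{\ell-1})-\Delta(i\mid G^\star_{\ell-1})\bigr].
$$
It is positive when every greedy choice is unique. Otherwise we read $1/\Delta_{\min}$ as $+\infty$.

Let $\mathcal E$ be the event that $\|\widehat{\boldsymbol\mu}_i(t-1)-\boldsymbol\mu_i\|_\infty\le\beta_i(t)$ for every arm $i$ and every round $t\le T$ after initialization. Lemma 1 gives $\mathbb P(\mathcal E)\ge1-2\delta/m_0$, which is $1-\delta$ for the default $m_0$. Finally, put
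$$
K=\max\bigl\{m_0M^2,\ 64\,\eta\,C_d^2\log(ndT^2/\delta)\bigr\}.
$$

**Theorem 1 (Gap-free bound).** *On $\mathcal E$, we have $\bar R_T^+\le2\sqrt{nKT}$.*

**Theorem 2 (Gap-dependent bound).** *On $\mathcal E$,*
$$
\bar R_T^+\le\frac{9nkK}{V^\star}\le\frac{9nK}{\Delta_{\min}} .
$$

**Theorem 3 (Regret of THV-UCB).** *For $T\ge2$ and $\delta=1/T$,*
$$
\mathbb E[\bar R_T]\le\mathbb E[\bar R_T^+]\le\min\Bigl\{2\sqrt{nKT},\ \frac{9nK}{\Delta_{\min}}\Bigr\}+2M .
$$
*In particular, the regret is sublinear on every instance: $\mathbb E[\bar R_T^+]/T\to0$.*

As in the original paper, treat $\eta$, $m_0$ and $\mathbf r$ as fixed and write $\log(ndT^2/\delta)=O(\log T)$. Theorem 3 then reads
$$
\mathbb E[\bar R_T]\le\min\Bigl\{O\bigl(C_d\sqrt{nT\log T}\bigr),\ O\Bigl(\frac{C_d^2\,n\log T}{\Delta_{\min}}\Bigr)\Bigr\}+O(1).
$$
This implies the original theorem, whose two terms carry the additional factors $\sqrt k$ and $k^{2.5}$. The same powers of $C_d$ arise in the original proof and are suppressed in its final statement.

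**Proof sketch.**

*(1) One round.* The chosen optimistic boxes have a union of volume at least $\alpha_kV^\star$. One translation moves this union into $D(S_t)$, apart from a thin shell. Hence $\alpha_kV^\star-\mathrm{HV}(S_t)\le\sqrt{K/s_t}$, where $s_t$ is the smallest pull count in the slate.

*(2) All rounds.* Each value of $s_t$ occurs at most $n$ times. The parts of these losses above a threshold $x$ therefore sum to at most $nK/x$.

*(3) Two thresholds.* Theorem 1 takes $x=\sqrt{nK/T}$, and Theorem 2 takes $x=(\alpha_k-\alpha)V^\star$.

## 6 Conclusion

Both regret guarantees for THV-UCB follow from one threshold inequality, with no explicit dependence on the slate size. Logarithmic $(1-1/e)$-regret does not even require separated arms, since the first bound of Theorem 2 remains finite when $\Delta_{\min}=0$. We do not address lower bounds.

## Appendix A: Upper-bound Proofs

Throughout, $g_t=\alpha_kV^\star-\mathrm{HV}(S_t)$ denotes the loss in round $t$ relative to the $k$-step greedy ratio. Note that $g_t\le M$.

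### A.1 Preliminaries

We use the Azuma–Hoeffding inequality (Azuma 1967) in its sub-Gaussian form. If $\mathbb E[e^{\theta Y_m}\mid Y_1,\dots,Y_{m-1}]\le e^{\eta\theta^2/2}$ for all $m$ and all real $\theta$, then for $x>0$,
$$
\mathbb P(|Y_1+\dots+Y_s|>sx)\le2e^{-sx^2/(2\eta)}.
$$

**Lemma 1 (Concentration).** $\mathbb P(\mathcal E^c)\le2\delta/m_0$.

*Proof.* Take the successive centered observations of coordinate $j$ of arm $i$, continued by zeros after its last pull. They satisfy the hypothesis above, because each slate is chosen before its rewards are drawn. So the average of the first $s$ of them exceeds
$$
x_s=\sqrt{2\eta\log\bigl(nd(s+1)^2/\delta\bigr)/s}
$$
in absolute value with probability at most $2\delta/(nd(s+1)^2)$. After initialization, $s=N_i(t-1)$ satisfies $m_0\le s\le t-1$, and thus $\beta_i(t)\ge x_s$. A union bound over $i$, $j$ and $s$ gives $\mathbb P(\mathcal E^c)\le2\delta\sum_{s\ge m_0}(s+1)^{-2}\le2\delta/m_0$. ∎

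### A.2 The loss in one round

**Lemma 2 (One-round bound).** *On $\mathcal E$, every round $t$ after initialization satisfies $g_t\le2C_dw$, where $w=2\max_{i\in S_t}\beta_i(t)$.*

*Proof.* On $\mathcal E$, with or without clipping, $\boldsymbol\mu_i\preceq\mathbf u_i\preceq\boldsymbol\mu_i+2\beta_i(t)\mathbf 1$ for all $i$.

*Pruning.* If $i'$ prunes $i$, then $\mathbf u_i\preceq\mathbf L_{i'}$, so $\mathbf u_i$ is strictly below $\mathbf u_{i'}$ in every coordinate. This relation has no cycles, so every box $B_i$ lies in the box of some arm of $A_t$. Since $D(S^\star)\subseteq\bigcup_{i\in S^\star}B_i$, the set $D(S^\star)$ is covered by the boxes of at most $k$ arms of $A_t$.

*Greedy selection.* Let $U_\ell$ be the union of the first $\ell$ boxes picked, with $U_0=\emptyset$. The set $D(S^\star)\setminus U_\ell$ has volume at least $V^\star-\lambda(U_\ell)$. One of the covering boxes would therefore add at least $(V^\star-\lambda(U_\ell))/k$ to $U_\ell$. The next pick adds at least as much, since boxes already picked add nothing. Hence
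$$
V^\star-\lambda(U_{\ell+1})\le(1-1/k)\bigl(V^\star-\lambda(U_\ell)\bigr),\qquad\text{and so}\qquad\lambda(U_k)\ge\alpha_kV^\star .
$$

*Translation.* For $i\in S_t$, the translated box $B_i-w\mathbf 1$ lies in $[\mathbf r-w\mathbf 1,\boldsymbol\mu_i]$. Every point of $U_k-w\mathbf 1$ thus belongs either to $D(S_t)$ or to the shell $[\mathbf r-w\mathbf 1,\mathbf 1]\setminus[\mathbf r,\mathbf 1]$. Taking volumes and using $1+y\le e^y$,
$$
g_t\le\lambda(U_k)-\mathrm{HV}(S_t)\le\prod_{j=1}^d(1-r_j+w)-M\le M\bigl(e^{C_dw/M}-1\bigr).
$$
If $C_dw\le M$, the claim follows from $e^y-1\le2y$ on $[0,1]$. Otherwise $g_t\le M<C_dw$. ∎

### A.3 Summing over rounds

**Lemma 3 (Threshold inequality).** *On $\mathcal E$, for every $x>0$,*
$$
\sum_{t=1}^T(g_t-x)_+\le\frac{nK}{x}.
$$

*Proof.* Let $s_t=\min_{i\in S_t}N_i(t)\ge1$. During initialization $s_t\le m_0$, so $g_t\le M\le\sqrt{K/s_t}$. Afterwards $N_i(t-1)\ge N_i(t)/2\ge s_t/2$ for all $i\in S_t$, so Lemma 2 gives
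$$
g_t\le8C_d\sqrt{\eta\log(ndT^2/\delta)/s_t}\le\sqrt{K/s_t}.
$$
If $s_t=s$, then some arm receives its $s$-th pull in round $t$. For each $s$, this happens in at most $n$ rounds. Since $\sqrt{K/s}$ decreases in $s$,
$$
\sum_{t=1}^T(g_t-x)_+\le n\sum_{s\ge1}\bigl(\sqrt{K/s}-x\bigr)_+\le n\int_0^{K/x^2}\bigl(\sqrt{K/s}-x\bigr)\,ds=\frac{nK}{x}.\qquad∎
$$

### A.4 A gap-free bound

*Proof of Theorem 1.* Since $\alpha\le\alpha_k$, we have $(\bar r_t)_+\le x+(g_t-x)_+$ for every $x>0$. Lemma 3 gives $\bar R_T^+\le xT+nK/x$. Take $x=\sqrt{nK/T}$. ∎

### A.5 A gap-dependent bound

*Proof of Theorem 2.* The inequalities $1-y\le e^{-y-y^2/2}$ and $e^{-y}\le1/(1+y)$, valid on $[0,1]$, give
$$
\alpha_k-\alpha=\frac1e-\Bigl(1-\frac1k\Bigr)^k\ge\frac{1-e^{-1/(2k)}}{e}\ge\frac1{e(2k+1)}\ge\frac1{9k}.
$$
Take $x=(\alpha_k-\alpha)V^\star$. Then $\bar r_t=g_t-x$, and Lemma 3 yields $\bar R_T^+\le nK/x\le9nkK/V^\star$.

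At each stage, the true greedy gain exceeds the nonnegative gain of a competing arm by at least $\Delta_{\min}$. Such a competitor exists because $k<n$. Therefore
$$
V^\star\ge\mathrm{HV}(G^\star_k)=\sum_{\ell=1}^k\Delta(i_\ell^\star\mid G^\star_{\ell-1})\ge k\Delta_{\min}.\qquad∎
$$

### A.6 Combining both bounds

*Proof of Theorem 3.* On $\mathcal E$, apply Theorems 1 and 2. Off $\mathcal E$, use $\bar R_T^+\le MT$. By Lemma 1 with $\delta=1/T$, this case contributes at most $2M$ to the expectation. ∎

### A.7 Discussion: what does each bound use?

The greedy benchmark enters only through the deterministic inequality $V^\star\ge k\Delta_{\min}$. This is why no hypothesis relating it to the pruning step is needed. The proof of Theorem 1 also works with $\alpha_k$ in place of $\alpha$, whereas Theorem 2 uses the strict inequality $\alpha<\alpha_k$. The stage-wise argument of Gutowski et al. (2026) additionally estimates how often $S_t$ differs from $G^\star_k$. That intermediate estimate is not part of their theorems, and our proof neither uses nor recovers it.
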